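\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\CP}{\textsc{Common Path}}

\title{Exact Entropy-Constrained Quantization:\\
Near-Linear Time, and a Quadratic Barrier for Unbiasedness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When quantized data is passed to an entropy encoder, the best quantizer minimizes the
Mean Squared Error (MSE) plus a multiple of the output entropy. The known exact
algorithms take time quadratic in the input length $d$. This is true both for classical
Entropy-Constrained Scalar Quantization (ECSQ) and for its recently introduced unbiased
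counterpart, Entropy-Constrained Adaptive Stochastic Quantization (ECASQ).

We show that the two problems behave very differently. We solve ECSQ exactly in
$O(d\log^4 d)$ expected time, or $O(sd\log^4 d)$ with at most $s$ quantization values.
For ECASQ, we prove that an algorithm running in $\mathrm{poly}(s)\cdot d^{2-\epsilon}$
time would give a truly subquadratic algorithm for Orthogonal Vectors in polynomial
dimension, and an exponential speedup for satisfiability of nondeterministic branching
programs of exponential size. Barring such algorithms, the known $O(sd^2)$ dynamic
program for ECASQ has the best possible exponent.
\end{abstract}

\section{Introduction}

Model weights, gradients and KV caches are often compressed in two stages. Each entry of
a vector $X\in\mathbb R^d$ is first rounded to a value in a codebook $Q$, and the rounded
vector $\widehat X$ is then encoded losslessly. Fitting $Q$ to the given $X$ reduces the
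error, but the fitting is then repeated for every input, so its running time matters.
That time depends on whether the rounding must be unbiased and on how $\widehat X$ is
encoded.

\textbf{Fixed-length encoding} only requires $|Q|\le s$. With deterministic rounding this
is one-dimensional $k$-means, which takes $O(sd)$ time on sorted input~\cite{wu}. With
unbiased stochastic rounding it is Adaptive Stochastic Quantization~\cite{zipml}, which
also takes $O(sd)$ time~\cite{quiver}. Both dynamic programs (DPs) satisfy the quadrangle
inequality, so SMAWK~\cite{smawk} applies.

\textbf{Entropy encoding with deterministic rounding} is Entropy-Constrained Scalar
Quantization (ECSQ), which has been studied since the 1960s~\cite{gish}. Its standard
Lagrangian form, $\lambda$-ECSQ, minimizes the MSE plus $\lambda$ times the entropy. The
classical iterative methods~\cite{farvardin,chou} find local optima. Muresan and
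Effros~\cite{muresan} compute a global optimum as a shortest path in $O(d^2)$ time, and we
know of no faster exact algorithm. The entropy term breaks the quadrangle inequality. It
can do so in quadratically many places, so methods that tolerate few
violations~\cite{chen} do not help.

\textbf{Entropy encoding with unbiased rounding} was introduced by Ben Basat, Ben-Itzhak,
Mitzenmacher and Vargaftik~\cite{ecasq} under the name ECASQ. They solve its Lagrangian
form, $\lambda$-ECASQ, in $O(sd^2)$ time.

In both cases, then, accounting for the entropy encoder has raised the running time from
linear to quadratic. We ask whether this is necessary. For deterministic rounding it is
not.

\begin{theorem}\label{thm:alg}
A Las Vegas algorithm solves $\lambda$-ECSQ exactly on any $d$ values with arbitrary
positive weights in $O(d\log^4 d)$ expected time. The same bound holds with a fixed charge
per quantization value. Under the constraint $|Q|\le s$, the expected time is
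$O(sd\log^4 d)$.
\end{theorem}

For unbiased rounding we give a reduction from the following problem. An instance of
\CP{} consists of graphs $\mathcal A_1,\dots,\mathcal A_n$ and
$\mathcal B_1,\dots,\mathcal B_n$ on the same $W$ layers of $W$ vertices each, with edges
only between consecutive layers. The question is whether some $\mathcal A_k$ and some
$\mathcal B_l$ share a path with one vertex in every layer. Trying all pairs takes
$O(n^2W^3)$ time. This is a form of the branching-program pair problem of Abboud, Hansen,
Vassilevska Williams and Williams~\cite{ahvw}. The objective $\cost$ below is defined
in~\eqref{eq:cost}.

\begin{theorem}\label{thm:hard}
Fix $\gamma\in(0,1)$. From a \CP{} instance with $W\le n^\gamma$ and $n$ sufficiently
large, one can compute in $\widetilde O(n^{1+16\gamma})$ deterministic time a threshold
$\Theta$, an integer $s_0=O(W)$, and an unweighted vector $X$ of $d=O(n^{1+16\gamma})$
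entries of $O(\log d)$ bits each, with the following property. For $\lambda=1/10$ and every
$s\ge s_0$, the optimal $\lambda$-ECASQ cost of $X$ is at most $\Theta$ if the answer is
yes, and at least $\Theta+d^{-2}$ otherwise.
\end{theorem}

\begin{corollary}\label{cor:hard}
Suppose that $\lambda$-ECASQ can be solved in $\mathrm{poly}(s)\cdot d^{2-\epsilon}$ time
for some $\epsilon\in(0,1)$. Then, for some $\gamma>0$:
\begin{enumerate}
\item Orthogonal Vectors on $n$ vectors of dimension $n^\gamma$ can be solved in
$O(n^{2-\epsilon/2})$ time.
\item Satisfiability of nondeterministic branching programs with $v$ variables, and with
width and length at most $2^{\gamma v/2}$, can be decided in $O(2^{(1-\epsilon/4)v})$ time.
\end{enumerate}
\end{corollary}

The first conclusion would refute the moderate-dimension Orthogonal Vectors
conjecture~\cite{gikw}. We do not rely on the 3SUM hypothesis, which has been
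refuted~\cite{av}, or on the exponential time hypotheses, for which refutations have
been announced~\cite{openai,ring}. To our knowledge, these developments give neither
conclusion of Corollary~\ref{cor:hard}.

\begin{center}
\begin{tabular}{l|c|c|c}
Rounding ($|Q|\le s$) & Fixed length & Entropy, known & Entropy, this paper\\ \hline
Deterministic & $O(sd)$ \cite{wu} & $O(sd^2)$ \cite{muresan} & $O(sd\log^4 d)$\\
Unbiased & $O(sd)$ \cite{quiver} & $O(sd^2)$ \cite{ecasq} & exponent $2$ is conditionally tight
\end{tabular}
\end{center}

\textbf{Solution Overview.}
In place of the quadrangle inequality, we use the weaker property that the difference of
any two rows of a matrix first falls and then rises. We show that such matrices can be
searched in near-linear time. The ECSQ cost matrix need not have this property globally,
but we partition it into blocks of total side length $O(d\log d)$, each of which has the
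property either directly or after transposition.

Under unbiased rounding, the frequency of a quantization value depends on both of its
neighbors. This lets us design inputs with a \emph{two}-parameter family of almost exactly
optimal codebooks. The two parameters select the graphs $\mathcal A_k$ and $\mathcal B_l$,
and tiny displacements of the quantization values spell out a common path. The main
difficulty is to keep $d$ close to $n$. This forces us to work at a scale where the
nonlinear terms of the objective matter, and we cancel them to any prescribed order.

Both results are asymptotic, and we report no experiments. The lower bound concerns exact
or high-precision solutions in the worst case. It does not exclude fast approximations.

\section{Preliminaries}

We assume that $X$ is sorted. Let $f_q$ be the expected fraction of entries rounded to
$q\in Q$. We measure entropy in nats and normalize the error per entry, which only
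rescales the multiplier of~\cite{ecasq}. For $\lambda>0$, the objective is
\begin{equation}\label{eq:cost}
\cost=\tfrac1d\,\mathbb E\norm{X-\widehat X}^2+\lambda H(\widehat X),
\qquad H(\widehat X)=-\sum_{q\in Q}f_q\ln f_q .
\end{equation}
In $\lambda$-ECSQ, any map from the entries' values to the reals is allowed. In
$\lambda$-ECASQ, $Q$ is a subset of $X$ containing its minimum and maximum, and each entry
is rounded without bias to one of its two neighbors in $Q$. This is the basic case $P=X$
of~\cite{ecasq}, so our lower bound also applies to general permissible sets $P$. As in
the quadratic DPs, arithmetic operations and logarithms take unit time. We write
$[n]=\{1,\dots,n\}$.

\section{The Near-Linear Dynamic Program}

Let $x_1<\dots<x_d$ have weights $w_1,\dots,w_d>0$ that sum to one. Some optimal quantizer
has contiguous cells (see, e.g.,~\cite{chou,muresan}). Indeed, take any quantizer and
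reassign each $x$ to the smallest $q$ that minimizes $(x-q)^2-\lambda\ln f_q$. The new
assignment is monotone in $x$, and by Gibbs' inequality its cost is no larger.

For $k\le j$, let $w[k,j]$ and $\mu[k,j]$ be the total weight and the weighted mean of
$x_k,\dots,x_j$. The mean is increasing in both indices. The cost of this cell is
\[
C[k,j]=\sum_{i=k}^j w_i\,(x_i-\mu[k,j])^2-\lambda\, w[k,j]\ln w[k,j],
\]
which prefix sums give in $O(1)$ time. The optimal cost is $dp(d)$, where $dp(0)=0$ and
\begin{equation}\label{eq:dp}
dp(j)=\min_{k\le j}\ \bigl\{dp(k-1)+C[k,j]\bigr\}.
\end{equation}

\subsection{Replacing the quadrangle inequality}

Call a sequence $D$ a \emph{valley} if $D(j')<\max\{D(j),D(j'')\}$ whenever $j<j'<j''$.
Call a matrix \emph{nested} if every row minus any earlier row is a valley. Nestedness is
preserved by taking submatrices and by adding constants to rows or columns. The next lemma
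takes the place of SMAWK (proof in Appendix~\ref{app:search}).

\begin{lemma}\label{lem:search}
Consider a nested matrix with at most $m$ rows and columns and $O(1)$-time access to
entries. Its column minima can be found in $O(m\log m)$ time, and its row minima in
$O(m\log^3 m)$ expected time.
\end{lemma}

Let $\rho=\sqrt{\lambda/2}$, and let $I=[k_0,k_1]$ and $J=[j_0,j_1]$ be index intervals
with $k_1<j_0$. We call the pair $(I,J)$ \emph{good} if at least one of the following
holds, and \emph{bad} otherwise:
\[
\text{(N)}\ \ x_{j_1}-x_{k_0}<2\rho,\qquad
\text{(R)}\ \ \mu[k_1,j_1]\le x_{j_0}-\rho,\qquad
\text{(L)}\ \ \mu[k_0,j_0]\ge x_{k_1}+\rho .
\]
That is, the cells that start in $I$ and end in $J$ are all narrow, or all have their mean
far from their right end, or all have it far from their left end. The following is proved
in Appendix~\ref{app:valley}.

\begin{lemma}\label{lem:valley}
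Under \textup{(N)} or \textup{(R)}, the sequence $j\mapsto C[k,j]-C[k',j]$ is a valley on
$J$ for all $k<k'$ in $I$. Under \textup{(L)}, the sequence $k\mapsto C[k,j']-C[k,j]$ is a
valley on $I$ for all $j<j'$ in $J$.
\end{lemma}

Thus, for a good pair, the numbers $dp(k-1)+C[k,j]$ form a nested matrix. Under (N) or (R)
its rows are indexed by decreasing $k$, and the DP needs its column minima. Under (L) its
rows are indexed by increasing $j$, and the DP needs its row minima.
Lemma~\ref{lem:search} covers both cases.

\subsection{Partitioning the cost matrix}

\begin{lemma}\label{lem:few}
If $[d]$ is partitioned into $m$ intervals, then at most $4m$ pairs of them are bad.
\end{lemma}

\begin{proof}
Number the intervals from left to right. First consider the bad pairs with
$x_{j_0}-x_{k_1}<2\rho$. Any pair lying strictly between the two intervals of such a pair
satisfies (N). So no two of these bad pairs have the same sum of interval numbers, and
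there are at most $2m$ of them.

Now let $(I,J)$ be bad with $x_{j_0}-x_{k_1}\ge2\rho$. Suppose that there are bad pairs
$(I^-,J)$ and $(I,J^+)$ with $I^-$ to the left of $I$ and $J^+$ to the right of $J$. The
first violates (R) and the second violates (L). By monotonicity of $\mu$,
\[
x_{j_0}-\rho<\mu[\max I^-,j_1]\le\mu[k_0,\min J^+]<x_{k_1}+\rho ,
\]
a contradiction. Hence $I$ is the leftmost bad partner of $J$, or $J$ is the rightmost bad
partner of $I$. This accounts for at most $2m$ further pairs.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
The blocks of level $\ell$ are the nonempty sets
$\{t2^\ell+1,\dots,(t+1)2^\ell\}\cap[d]$. Initialize $dp(j)=\infty$ for $j\ge1$, and
\emph{solve} the top block as follows. To solve a singleton $\{j\}$, update $dp(j)$ using
$k=j$. To solve a block with children $I,J$, solve $I$, then \emph{relax} $(I,J)$, and then
solve $J$. Missing children are ignored.

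Relaxing $(I,J)$ means updating $dp(j)$, for every $j\in J$, with the best $k\in I$. If
the pair is good, we use Lemmas~\ref{lem:search} and~\ref{lem:valley}. If it has level
$0$, we update directly. Otherwise we relax the at most four pairs of children.

Every pair $k\le j$ is covered, and $dp(k-1)$ is final when it is used. So the procedure
computes~\eqref{eq:dp}, and the stored minimizers give the cells. A pair relaxed at level
$\ell$ either consists of siblings or is a child of a bad pair at level $\ell+1$. By
Lemma~\ref{lem:few}, there are $O(d/2^\ell)$ such pairs. Each level therefore takes
$O(d\log^3d)$ expected time, and there are $O(\log d)$ levels.

A charge per quantization value adds a constant to $C$, which leaves
Lemma~\ref{lem:valley} unchanged. For the constraint $|Q|\le s$, we run the procedure once
for each of the $s$ layers of $dp(i,j)=\min_{k\le j}\{dp(i-1,k-1)+C[k,j]\}$, omitting the
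indices $k$ whose value is infinite.
\end{proof}

\section{A Quadratic Barrier for Unbiased Quantization}

In this section $\lambda=1/10$. Entries of $X$ may repeat, and $d$ counts repetitions.

\subsection{Describing the input by a polygon}

Let $N,m$ be positive integers. Let $F$ be a convex piecewise linear function that
vanishes on $(-\infty,0]$, has all its slopes in $\frac1N\mathbb Z$, and has final slope
$m+2$. It describes a vector $X$ of length $d=N(m+2)$, in which a breakpoint with slope
jump $j/N$ appears $j$ times. Then $F(t)=\frac1N\sum_{x\in X}(t-x)_+$.

Give each entry mass $1/N$. For $Q=\{q_0<q_1<\cdots\}$, let $M_i$ be the expected mass
rounded to $q_i$. Since
\[
\Pr[\widehat x\le q_i]=\frac{(q_{i+1}-x)_+-(q_i-x)_+}{q_{i+1}-q_i},
\]
the chord of $F$ over $[q_i,q_{i+1}]$ has slope $M_0+\dots+M_i$. By unbiasedness,
\begin{equation}\label{eq:psi}
\Psi(Q)\triangleq(m+2)\bigl(\cost-\lambda\ln(m+2)\bigr)
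=\sum_iM_iq_i^2-\frac{\norm X^2}N-\lambda\sum_iM_i\ln M_i .
\end{equation}

Our polygon will have first vertex $(0,0)$ and last vertex $(m+1,(m+1)(m+2)/2)$. Its other
vertices form small clusters over the integers $1,\dots,m$, which we call \emph{sites}. At
site $i$, the \emph{local coordinates} $(\xi,\eta)$ denote the point
\[
\bigl(i+\xi,\ \tfrac{i(i+1)}2+(i+\tfrac12)\xi+\eta\bigr).
\]
Suppose that $Q$ consists of $0$, $m+1$, and one vertex $(\xi_i,\eta_i)$ from each site.
Put $\xi_i=\eta_i=0$ for $i\notin[m]$. Then $M_0+\dots+M_i=i+1+\tau_i$, where
\[
\tau_i=\frac{(\xi_i+\xi_{i+1})/2+\eta_{i+1}-\eta_i}{1+\xi_{i+1}-\xi_i},
\]
and so $M_i=1+\tau_i-\tau_{i-1}$. Summation by parts gives
$\sum M_iq_i^2=\sum q_i^2-\sum\tau_i(q_{i+1}^2-q_i^2)$. We expand this and use
$\sum(M_i-1)=0$. With $\psi(u)=(1+u)\ln(1+u)-u$ and
$\Psi_0=\sum_{i=0}^{m+1}i^2-\norm X^2/N$, we obtain $\Psi(Q)=\Psi_0+E(\xi,\eta)$, where
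\begin{equation}\label{eq:E}
E(\xi,\eta)=\sum_{i=0}^{m+1}\Bigl[\eta_i(2+\xi_{i+1}-\xi_{i-1})-\xi_i\xi_{i+1}
-\lambda\,\psi(\tau_i-\tau_{i-1})\Bigr].
\end{equation}

\subsection{A two-parameter family of near-optimal codebooks}

We will place the vertices of site $i$ on or near a convex curve $\eta=g_i(\xi)$. Write
$G(\xi)=E\bigl(\xi,(g_i(\xi_i))_i\bigr)$, and let $G_2$ be the quadratic part of $G$ at
the origin.

Fix an integer $K\ge3$ and an odd integer $L>K$. Implicit constants may depend on $K$ and
$L$. Put
\[
\varphi=\pi/L,\qquad c=\cos\varphi,\qquad \Gamma(a,b)=a^2-2cab+b^2,
\]
and let $\kappa>1$ solve $2c(\kappa+1/\kappa)=40$. Let $m=4L(T+1)$ for some $T\ge2$. For
$t\in[T]$, the pair of sites $(4Lt,4Lt+1)$ is \emph{checkpoint} $t$. All other sites are
\emph{free}. For $z\in\mathbb R^m$, define $y_t=(z_{4Lt},\,z_{4Lt+1}/\kappa)$. The next
lemma is the core of the reduction (proof in Appendix~\ref{app:flat}).

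\begin{lemma}\label{lem:flat}
There are polynomials $g_i(\xi)=\alpha_i\xi^2+O(\xi^3)$ with $\alpha_i>0$, taken from a
finite computable list that does not depend on $T$, and a constant $c_0>0$, such that:
\begin{enumerate}
\item[(a)] At checkpoint sites, $g_i(\xi)=\alpha_i\xi^2$. The coefficient of $z_i^2$ in
$G_2(z)$ is $2\alpha_i-1/40$.
\item[(b)] The minimum of $G_2(z)$ over the free coordinates is
$c_0\sum_{t<T}\Gamma(y_{t+1}-y_t)$, and the minimizer satisfies
$\norm z_\infty=O(\max_t\norm{y_t})$. Every $z$ with $y_1=0$ satisfies
$\norm z^2=O(m^2G_2(z))$.
\item[(c)] For all sufficiently small $r$ and all $\sigma,\sigma'\in[-r,r]$, there is a
vector $\xi^*(\sigma,\sigma')$ that equals $(\sigma,\sigma')$ at every checkpoint and has
sup norm $O(|\sigma|+|\sigma'|)$, such that whenever $\norm\xi_\infty\le r$,
\[
G(\xi)=G_2(z)+O\bigl(r\norm z^2+mr^K\bigr),\qquad z=\xi-\xi^*(\sigma,\sigma').
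\]
\end{enumerate}
\end{lemma}

\subsection{Encoding the graphs}

We may assume that $W\ge2$ and that every graph has an edge between every two consecutive
layers. (Any other graph contains no path and can be replaced by a copy of one that has
this property. If a list has no such graph, the answer is no.) Set
$K=\lceil4+1/\gamma\rceil$, $L=2K+1$, $T=2W+1$, $s_0=m+2$, and
\[
\nu=\lceil n^\gamma\rceil,\qquad r=\nu^{-8},\qquad \Delta=\frac1{n\nu^9},\qquad
h=\frac\Delta{\nu^4},\qquad N=4n\nu^{15}.
\]
Then $m=O(W)=O(\nu)$, $d=O(n\nu^{16})$, and $mr^K=O(h^2/\nu)$.

\textbf{Codes.} Vertex $j\in[W]$ has code $jh$ in an odd layer and code $4Wjh$ in an even
layer. A potential edge whose odd and even endpoints have codes $A$ and $B$ has two codes,
\[
a=\frac{A+cB}{1-c^2},\qquad b=\frac{B+cA}{1-c^2}.
\]
They form the unique solution of $a-cb=A$ and $b-ca=B$. All codes are positive and
$O(\nu^2h)$. Since $c\ge1/2$, distinct potential edges between the same two layers have
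$a$-codes at least $h/2$ apart, and likewise for $b$-codes.

For each checkpoint site $i$ and each $k\in[n]$, we define a set $Z_i(k)$ of offsets.
\begin{itemize}
\item Checkpoint $2\ell$ represents a vertex of layer $\ell\in[W]$. If $\ell$ is odd, the
offsets of its first site are the codes of that layer. If $\ell$ is even, the offsets of
its second site are $\kappa$ times the codes of that layer.
\item Checkpoint $2\ell+1$, for $1\le\ell<W$, represents an edge between layers $\ell$ and
$\ell+1$. The offsets of its first site are the $a$-codes of these edges in
$\mathcal A_k$. The offsets of its second site are $\kappa$ times the $b$-codes of these
edges in $\mathcal B_k$.
\item Every other checkpoint site is \emph{idle} and has $Z_i(k)=\{0\}$. This includes
both sites of checkpoints $1$ and $T$.
\end{itemize}

Let $z\in\mathbb R^m$ vanish at the idle sites, and write $y_{2\ell+1}=(a_\ell,b_\ell)$.
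The two neighboring checkpoints have the form $(A_\ell,0)$ and $(0,B_\ell)$. We have
\[
\Gamma(a-A,b)+\Gamma(a,b-B)=(a-cb-A)^2+(b-ca-B)^2+(1-c^2)(a^2+b^2),
\]
and each of $\Gamma(y_2-y_1)$ and $\Gamma(y_T-y_{T-1})$ is the square of a single
coordinate. By Lemma~\ref{lem:flat}(b), there are therefore bounded constants
$\theta_i\ge0$, zero at free and idle sites, such that
\begin{equation}\label{eq:sos}
G_2(z)-\sum_i\theta_iz_i^2\ \ge\
c_0\sum_{\ell<W}\bigl[(a_\ell-cb_\ell-A_\ell)^2+(b_\ell-ca_\ell-B_\ell)^2\bigr],
\end{equation}
with equality when the free coordinates minimize $G_2$. Taking $z$ to be a unit vector and
using Lemma~\ref{lem:flat}(a) shows that $\alpha_i-\theta_i/2\ge1/80$ at every site that is
not idle.

\textbf{The polygon.} We first \emph{mark} points, in local coordinates. At a free site
we mark $(\xi,g_i(\xi))$ for every multiple $\xi$ of $h/\nu$ in $[-r,r]$. At a checkpoint
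site we mark, for each $k\in[n]$, the \emph{group} of points
\[
\bigl(k\Delta+z,\ g_i(k\Delta+z)-\theta_iz^2/2\bigr),\qquad z\in Z_i(k).
\]
The chords between consecutive marked points have local slopes $O(r)$, and successive
slopes increase by $\Omega(h/\nu)$. At a free site this holds because $g_i''=\Omega(1)$ on
$[-r,r]$. Within a group it holds because $\alpha_i-\theta_i/2\ge1/80$. If one of the two
chords joins different groups, the increase is $\Omega(\Delta)-O(\nu^2h)$.

We now make the slopes multiples of $1/N$. Replace each chord by two segments with slopes
in $\frac1N\mathbb Z$, the first smaller and the second larger than the chord's slope by
an amount in $[1/N,3/N]$. Since $1/N=o(h/\nu)$, convexity is preserved. If the chord has
width $w$, the new \emph{auxiliary} vertex lies over its middle half and at most $3w/N$
below it.

From the two extreme marked points of each site, continue outward with local slopes
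$\pm1/4$ until reaching $\eta=|\xi|/2-r$. This creates two \emph{outer} vertices, with
$|\xi|\le6r$ and $r/3\le\eta\le2r$. The line $\eta=\xi/2-r$ at site $i$ is the same as the
line $\eta=-\xi/2-r$ at site $i+1$, and it has global slope $i+1$. We use it to join the
two sites. To the left of site $1$ and to the right of site $m$ we use
$\eta=(1/2+r)|\xi|-r$ instead. These two lines pass through the prescribed first and last
vertices. The resulting function $F$ is convex, and all its slopes are in
$\frac1N\mathbb Z$.

Call $\eta-g_i(\xi)$ the \emph{excess} of a vertex at site $i$. Over its middle half, a
chord of width $w$ lies $\Omega(w^2)$ above a strongly convex curve through its endpoints.
Hence:
\begin{enumerate}
\item[(i)] Outer vertices, and auxiliary vertices between different groups, have excess
$\Omega(\Delta^2)$.
\item[(ii)] Any other vertex at a checkpoint site has $\xi=k\Delta+z$ with $k\in[n]$ and
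$z=O(\nu^2h)$, where $z=0$ if the site is idle. Its excess is $-\theta_iz^2/2$ if it is
marked, and is larger than this by $\Omega(h^2)$ if it is auxiliary.
\item[(iii)] At a free site, marked vertices have excess $0$ and all others have positive
excess.
\end{enumerate}

The following is proved in Appendix~\ref{app:one}.

\begin{lemma}\label{lem:one}
For large $n$ and any $s\ge m+2$, every optimal codebook contains exactly one vertex from
each site.
\end{lemma}

\subsection{Correctness of the reduction}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
By Lemma~\ref{lem:one}, it suffices to minimize $E$ over choices of one vertex per site.
Let $\pi_i$ be the excess of the vertex chosen at site $i$. When all coordinates are
$O(r)$, equation~\eqref{eq:E} gives $\partial E/\partial\eta_i=2+O(r)$. Therefore
\begin{equation}\label{eq:excess}
E(\xi,\eta)=G(\xi)+\sum_i(2+O(r))\,\pi_i .
\end{equation}

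\emph{Yes-instances.} Let $\mathcal A_k$ and $\mathcal B_l$ share a path. At the checkpoint
sites, let $z$ take the offsets of the path's vertices and edges. At the free sites, let
$z$ minimize $G_2$. Then both sides of~\eqref{eq:sos} vanish, and
$\norm z_\infty=O(\nu^2h)$.

The vector $\xi^*(k\Delta,l\Delta)+z$ has sup norm $o(r)$, and its checkpoint coordinates
belong to marked vertices. Round its free coordinates to multiples of $h/\nu$. Since these
coordinates minimized $G_2$, the rounding raises $G_2$ by only $O(mh^2/\nu^2)$. By
Lemma~\ref{lem:flat}(c) and~\eqref{eq:excess}, the resulting codebook has $E=O(h^2/\nu)$.

\emph{No-instances.} We show that every choice has $E=\Omega(h^2)$, so assume $E\le h^2$.
Let $(\sigma,\sigma')$ be the value of $\xi$ at checkpoint $1$, and let
$z=\xi-\xi^*(\sigma,\sigma')$. Then $y_1=0$. Since $rm^2=o(1)$, parts (b) and (c) of
Lemma~\ref{lem:flat}, the latter with radius $6r$, give $G(\xi)\ge G_2(z)/2-o(h^2)$.

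The negative excesses have total absolute value $O(m\nu^4h^2)=O(\nu^5h^2)$.
By~\eqref{eq:excess}, $G_2(z)$ and all positive excesses are then $O(\nu^5h^2)$ as well.
As $\Delta^2=\nu^8h^2$, no vertex of type (i) is chosen. In particular,
$(\sigma,\sigma')=(k\Delta,l\Delta)$ for some $k,l\in[n]$. Moreover,
\[
\norm z^2=O(m^2G_2(z))=O(\nu^7h^2)=o(\Delta^2).
\]
So at every checkpoint the first vertex lies within group $k$ and the second within group
$l$, with offsets given by $z$. In particular, $z$ vanishes at the idle sites.

Now $r\norm z^2=O(h^2/\nu)$. Let $\pi_i'=\pi_i+\theta_iz_i^2/2$, which is nonnegative by
(ii) and (iii). Lemma~\ref{lem:flat}(c), \eqref{eq:sos} and~\eqref{eq:excess} yield
\[
E\ \ge\ c_0\sum_{\ell<W}\bigl[(a_\ell-cb_\ell-A_\ell)^2+(b_\ell-ca_\ell-B_\ell)^2\bigr]
+\sum_i\pi_i'-O(h^2/\nu).
\]
If an auxiliary vertex is chosen at some checkpoint site, then $E=\Omega(h^2)$ by (ii).
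Otherwise, the even checkpoints name one vertex in each layer. These vertices do not form
a common path, so for some $\ell$ the edge between the named vertices is missing from
$\mathcal A_k$ or from $\mathcal B_l$. Then $a_\ell$ or $b_\ell$ differs by at least $h/2$
from the corresponding code of that edge. The map $(a,b)\mapsto(a-cb,b-ca)$ is invertible,
so the $\ell$th bracket is $\Omega(h^2)$.

\emph{Threshold and precision.} Let $\Theta$ be the cost that corresponds to
$\Psi=\Psi_0+h^2/\sqrt\nu$ under~\eqref{eq:psi}. In a no-instance the optimum exceeds
$\Theta$ by $\Omega(h^2/m)$, and $d^{-2}=o(h^2/m)$. Distinct entries of $X$ are
$\Omega(h/\nu)$ apart, and $u\ln u$ is H\"older continuous on bounded intervals. Hence
rounding the entries and $\Theta$ to $O(\log n)$ bits changes $\Theta$, and the cost of
every codebook, by at most $d^{-3}$, which preserves both cases. Each vertex can be
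computed to this precision in polylogarithmic time.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:hard}]
For small enough $\gamma$, Theorem~\ref{thm:hard} turns the assumed algorithm into an
$O(n^{2-\epsilon/2})$-time algorithm for \CP{} with $W\le n^\gamma$.

For Orthogonal Vectors, use one layer per coordinate, with two usable vertices $0$ and $1$
and all edges between them. A vector of the first list isolates vertex $0$ wherever it has
a one, and a vector of the second list isolates vertex $1$ wherever it has a one. Two such
graphs share a path exactly when the vectors are orthogonal.

For a layered branching program, split the variables into halves, as in~\cite{ahvw}. Each
assignment to one half defines the graph of the edges that it does not falsify. In the
first and last layers, isolate all vertices except the start and accepting ones. A common
path is an accepting computation, and $n=2^{\lceil v/2\rceil}$.
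\end{proof}

\section{Entropy Budgets with Two-Way Time-Sharing}

Both results carry over to an entropy budget $b>0$ when two quantizers may be
time-shared, as in~\cite{chou,ecasq}. Let $D^*(b)$ be the least average per-entry MSE of a
mixture of quantizers whose average entropy is at most $b$. Let $V$ be the variance of the
entries.

\textbf{Deterministic rounding.} If the optimum for $\lambda=0$ meets the budget, we are
done. The optimum for $\lambda=V/b$ always meets it, since a single cell costs $V$. After
$k$ bisection steps we have multipliers with $\lambda^+-\lambda^-=2^{-k}V/b$ whose optimal
quantizers have entropies $H^->b\ge H^+$. By optimality, their errors satisfy
$D^\pm\le D^*(b)+\lambda^\pm(b-H^\pm)$. The mixture with entropy exactly $b$ therefore has
error at most $D^*(b)+(\lambda^+-\lambda^-)b=D^*(b)+2^{-k}V$. It is found with $O(k)$ calls
to Theorem~\ref{thm:alg}.

\textbf{Unbiased rounding.} The optimal Lagrangian cost equals
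$\min_b\{D^*(b)+\lambda b\}$, where $D^*$ is convex and nonincreasing. Ternary search finds
this value to within $d^{-3}$ from $O(\log d)$ evaluations of $D^*$. So
Corollary~\ref{cor:hard} also applies to computing the optimal time-shared error.

\appendix

\section{Proof of Lemma~\ref{lem:search}}\label{app:search}

We use three facts that follow from the definition. A pointwise maximum of valleys is a
valley. The negative entries of a valley form an interval. Comparing two adjacent entries
of a valley identifies a side that contains a minimizer.

\textbf{Column minima.} Insert the rows in order and maintain their pointwise minimum. We
store it as a linked, balanced search tree of \emph{runs}, which are intervals of columns
with a common minimizing row. A new row minus the current minimum is a maximum of valleys,
and hence a valley. We find its minimizer in $O(\log m)$ time by descending the tree,
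comparing adjacent entries at run boundaries, and then binary searching within one run. If
the minimum is negative, two similar searches find the ends of the negative interval,
which becomes a single run. Each insertion creates at most two runs, so there are $O(m)$
deletions overall. The total time is $O(m\log m)$.

\textbf{Listing negative entries.} If a nested matrix has $k$ negative entries, we can
list them in $O((m+k)\log^2m)$ time. Compute the column minima and discard the columns
whose minimum is nonnegative. Then recurse on the two halves of the rows, until a single
row remains. At each depth, the row sets are disjoint, and each column passed to a call
has a negative entry among the rows of its parent. So the calls at one depth receive
$O(m+k)$ rows and columns in total, and take $O((m+k)\log m)$ time.

\textbf{Row minima.} We use random sampling in the manner of Clarkson and Shor~\cite{cs}.
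Draw a random permutation of the columns, and let $S_t$ consist of its first
$2^t$ columns (or all of them), kept in their original order. Suppose that the row minima
over $S_t$ are known. Subtract each from its row, and list the negative entries in the
columns $S_{t+1}$. This gives the row minima over $S_{t+1}$.

In a fixed row, a new column is strictly below all of $S_t$ with probability at most
$1/(2^t+1)$. So the expected number of listed entries is at most $m$. There are
$O(\log m)$ rounds, for a total of $O(m\log^3m)$ expected time. \qed

\section{Proof of Lemma~\ref{lem:valley}}\label{app:valley}

Fix $k<k'$ in $I$. Start with the cells $[k,j_0]$ and $[k',j_0]$, and add the weight of
$x_{j_0+1},\dots,x_{j_1}$ to both, continuously and in order. Let $x$ be the value
currently being added. Let $t$ and $T$ be the weights of the smaller and the larger cell,
and let $v$ and $V$ be the distances from $x$ to their means. Then $T-t$ is a positive
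constant and $V>v\ge0$.

Adding weight at $x$ to a cell of weight $t$ and mean $\mu$ changes its cost at the rate
$(x-\mu)^2-\lambda\ln t-\lambda$. The cost of the larger cell minus that of the smaller one
therefore has derivative
\[
\Phi=V^2-v^2-\lambda\ln(T/t).
\]

\emph{Case} (R). Here $v\ge x_{j_0}-\mu[k_1,j_1]\ge\rho$, so $2v^2\ge\lambda$. While $x$ is
fixed, the products $vt$ and $VT$ are constant. Write $u=T/t>1$, so that $du/dt=(1-u)/t$.
Differentiating $T^2\Phi=(VT)^2-(vt)^2u^2-\lambda T^2\ln u$ gives
\[
\frac{d}{dt}\bigl(T^2\Phi\bigr)=T\bigl[(2v^2+\lambda)(u-1)-2\lambda\ln u\bigr]
\ge2\lambda T\,(u-1-\ln u)>0 .
\]
When $x$ moves to the next entry, $V-v$ is unchanged and $V+v$ increases, so $\Phi$ jumps
upward. Thus $T^2\Phi$ is strictly increasing. The cost difference therefore strictly
decreases and then strictly increases, where either phase may be empty. Its values at the
indices of $J$ form a valley.

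\emph{Case} (N). Fix a moment of the process. Grow the smaller cell into the larger one by
continuously adding $x_{k'-1},\dots,x_k$. When the cell has weight $w$ and mean $\mu$, and
the value $x'$ is being added, the quantity $(x-\mu)^2-\lambda\ln w$ changes at the rate
\[
\frac{2(x-\mu)(\mu-x')-\lambda}{w}\le\frac{(x-x')^2/2-\lambda}{w}<0,
\]
since $0\le x-x'<2\rho$. Hence $\Phi<0$ throughout. The cost difference is strictly
decreasing, and so is a valley.

\emph{Case} (L) is case (R) for the reflected input $-X$. \qed

\section{Proof of Lemma~\ref{lem:flat}}\label{app:flat}

We choose the quadratic coefficients so that $G_2$ has a two-dimensional periodic kernel.
We then use the higher coefficients to cancel the nonlinear terms, one degree at a time.
The second step borrows an idea from kick factorization in accelerator
optics~\cite{irwin}, where polynomial terms are assembled from powers of rotated linear
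forms.

\textbf{The quadratic part.} Since $\psi(u)=u^2/2+O(u^3)$ and the linear part of
$\tau_i-\tau_{i-1}$ is $(\xi_{i+1}-\xi_{i-1})/2$, the function $G$ has no constant or
linear terms, and
\[
G_2(\xi)=\sum_i\bigl(2\alpha_i-\tfrac1{40}\bigr)\xi_i^2-\sum_i\xi_i\xi_{i+1}
+\tfrac1{40}\sum_i\xi_{i-1}\xi_{i+1}.
\]
Let $\kappa_i=1$ for even $i$ and $\kappa_i=\kappa$ for odd $i$. Put
$\beta_i=2c\kappa_{i+1}/\kappa_i$, so that $\beta_i+\beta_{i+1}=40$. Define
\begin{align*}
R_i&=\xi_{i-1}-\beta_i\xi_i+\xi_{i+1}\qquad(3\le i\le m-2),\\
R_2&=\sqrt{40/\beta_2}\,(\xi_1-\beta_2\xi_2)+\sqrt{\beta_2/40}\;\xi_3,\\
R_{m-1}&=\sqrt{40/\beta_{m-1}}\,(\xi_m-\beta_{m-1}\xi_{m-1})+\sqrt{\beta_{m-1}/40}\;\xi_{m-2},
\end{align*}
and $R_i=0$ for all other $i$. The form $\frac1{80}\sum R_i^2$ has the same cross terms as
$G_2$. We choose each $\alpha_i$ to match its diagonal as well. Then $\alpha_i>0$ and
$G_2=\frac1{80}\sum R_i^2$. We give checkpoint sites no higher coefficients, so (a) holds.

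Write $\zeta_i=\xi_i/\kappa_i$, $(D\zeta)_i=\zeta_{i-1}-2c\zeta_i+\zeta_{i+1}$ and
$\omega_i=\kappa_{i+1}^2$. For $3\le i\le m-2$ we have $R_i^2=\omega_i(D\zeta)_i^2$. The
solutions of $D\zeta=0$ are
\[
\zeta_i=\ip{u_i}{w},\qquad u_i=(\cos i\varphi,\sin i\varphi),\quad w\in\mathbb R^2 .
\]
Note that $u_{i+L}=-u_i$. When we solve for $\zeta$ outward from a checkpoint, each
$(D\zeta)_j$ that has been passed contributes to $\zeta_i$ with the bounded coefficient
$\sin(|i-j|\varphi)/\sin\varphi$. So if $\xi$ vanishes at checkpoint $1$, then
$|\xi_i|=O(\sum_j|R_j|)$ for all $i$. By Cauchy--Schwarz, $\norm\xi^2=O(m^2G_2(\xi))$,
which is the last claim of (b).

\textbf{Segments.} Write $G=\sum_{i=0}^{m+1}e_i$, where $e_i$ is $R_i^2/80$ plus the terms
of degree at least three in the $i$th summand of~\eqref{eq:E}. Each $e_i$ is analytic near
the origin and depends only on sites $i-1,i,i+1$. Cut the sum after each index $4Lt$,
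$t\in[T]$. This gives $T-1$ \emph{inner} segments and two \emph{end} segments.

Each free site occurs in exactly one segment, and the remaining variables of a segment
belong to its adjacent checkpoints. The quadratic part of a segment is positive definite
in its free variables, because the equations $R_i=0$ determine them from one checkpoint.
We will use the same polynomials in all inner segments.

In an end segment we can make every $R_i$ vanish, so the quadratic minimum is $0$. The
minimizer is $\zeta_i=\ip{u_i}w$ for $i\ne1,m$, where $w$ is determined by the checkpoint.

Now take an inner segment and number its sites $0,\dots,4L+1$. At the quadratic minimizer,
$D(\omega D\zeta)$ vanishes at the free sites. So $\omega_j(D\zeta)_j=\ip{u_j}p$ for
$1\le j\le4L$ and some $p\in\mathbb R^2$, and
\begin{equation}\label{eq:lin}
\zeta_i=\ip{u_i}w+\ip{v_i}p,\qquad
v_i=\frac1{\sin\varphi}\sum_{j=1}^{i}\frac{\sin((i-j)\varphi)}{\omega_j}\,u_j .
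\end{equation}
Every choice of the four checkpoint values has a minimizer, so $(w,p)$ is a linear
coordinate system for these values.

Let $\perp$ denote rotation by $\pi/2$, so that $\sin((i-j)\varphi)=\ip{u_i}{u_j^\perp}$.
Over each parity class of $j\in[4L]$, the matrices $u_ju_j^{\mathsf T}$ sum to $L$ times
the identity. Put $\Lambda=L(1+\kappa^{-2})$. Then $\zeta_i=\ip{u_i}w$ at the left
checkpoint, and $\zeta_i=\ip{u_i}{w+\Lambda p^\perp/\sin\varphi}$ at the right one. In
particular, the two checkpoints agree exactly when $p=0$.

For any vector $w'$ we have $\Gamma(\ip{u_0}{w'},\ip{u_1}{w'})=\norm{w'}^2\sin^2\varphi$.
So $\Gamma(y_{t+1}-y_t)=\Lambda^2\norm p^2$, while the quadratic minimum is
$\frac1{80}\sum_j\ip{u_j}p^2/\omega_j=\Lambda\norm p^2/80$. Since segments have constant
length, this proves (b) with $c_0=1/(80\Lambda)$.

\textbf{The effect of one coefficient.} Consider a segment with its nonlinear terms
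included. By the implicit function theorem, for small checkpoint values it has a unique
minimizer near the origin in its free variables. This minimizer is analytic, and its
linear part is the quadratic minimizer. Let $S$ be the minimum value, as a function of the
checkpoint values.

Add $\delta\xi^k$ to $g_i$, where $i$ is a free site and $k\ge3$. By~\eqref{eq:E}, the
segment changes by $2\delta\xi_i^k$ plus terms of higher degree. The change in $S$ lies
between the values of this perturbation at the old and at the new minimizer. These two
minimizers have the same linear part. So $S$ changes by $2\delta\kappa_i^k\zeta_i^k$ plus
terms of higher degree, where $\zeta_i$ is the linear form given by the quadratic
minimizer.

\textbf{Cancelling the nonlinear terms.} The vectors $u_2,\dots,u_{L+1}$ are pairwise
non-parallel, and $L>K$. By the Vandermonde determinant, for each $k\le K$ the powers
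$\ip{u_i}w^k$ span all forms of degree $k$ in $w$. In an end segment we can therefore
cancel the terms of $S$ of degrees $3,4,\dots,K$ in turn.

In an inner segment, we cancel the terms of these degrees that have degree at most one
in $p$. Modulo terms of degree at least two in $p$,
\[
\zeta_i^k\equiv\ip{u_i}w^k+k\ip{u_i}w^{k-1}\ip{v_i}p .
\]
Fix $2\le i\le L+1$. The sites $i+tL$, for $t=0,1,2$, are free. Up to sign, their linear
forms are $\ip{u_i}w+\ip{v^{(t)}}p$ with $v^{(t)}=(-1)^tv_{i+tL}$. We claim that
$v^{(1)}-v^{(0)}$ and $v^{(2)}-v^{(1)}$ are linearly independent. Given this, combinations
of the three $k$th powers produce $\ip{u_i}w^{k-1}$ times any linear form in $p$, and hence
also $\ip{u_i}w^k$. Varying $i$ then produces every term that we need to cancel.

To prove the claim, note that~\eqref{eq:lin} gives
\[
v^{(t+1)}-v^{(t)}=-\frac1{\sin\varphi}\sum_{l=1}^{L-1}
\frac{\sin(l\varphi)}{\omega_{i+tL+l}}\,u_{i+l}.
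\]
Let $U_{\rm o}$ and $U_{\rm e}$ be the sums of $\sin(l\varphi)\,u_{i+l}$ over the odd and
the even $l$ in this range. Since $L$ is odd, the two differences are, up to order and a
common factor, $U_{\rm o}+\kappa^2U_{\rm e}$ and $\kappa^2U_{\rm o}+U_{\rm e}$. As
$\kappa>1$, it suffices to show that $U_{\rm o}$ and $U_{\rm e}$ are independent.

In the basis $(u_i,u_i^\perp)$, the substitution $l\mapsto L-l$ shows that
$U_{\rm o}=(\chi,\chi')$ and $U_{\rm e}=(-\chi,\chi')$ with $\chi'>0$. Finally, writing
$\mathrm i=\sqrt{-1}$,
\[
\chi=-\frac14\sum_{l=0}^{L-1}(-1)^l\sin(2l\varphi)
=-\frac14\operatorname{Im}\frac2{1+e^{2\mathrm i\varphi}}=\frac{\tan\varphi}4\ne0 .
\]
This proves the claim. All coefficients are obtained by solving finitely many linear
systems over the algebraic numbers, and they do not depend on $T$.

\textbf{Proof of (c).} Let $\xi^*$ equal $(\sigma,\sigma')$ at every checkpoint and
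minimize each segment in its free variables. Then $p=0$ in every inner segment, so every
$S$ has value and gradient $O(r^K)$ there. The derivative of $G$ at $\xi^*$ is zero at a
free site. At a checkpoint site, it is the sum of the derivatives of the two adjacent
functions $S$. Hence $G(\xi^*)=O(mr^K)$ and $\norm{\nabla G(\xi^*)}_\infty=O(r^K)$.

Each $e_i$ involves at most three variables and comes from a fixed finite list. So between
$\xi^*$ and $\xi$, the Hessian of $G$ differs from that of $G_2$ by $O(r)$ in operator
norm. Taylor's theorem now gives (c). \qed

\section{Proof of Lemma~\ref{lem:one}}\label{app:one}

Regard $0$ and $m+1$ as clusters too; both belong to every codebook. Each cluster has mass
$1+O(r)$ and lies within $O(r)$ of its integer, and each outer vertex has mass at least
$1/4$. Recall that $\Psi=\mathbb E\norm{X-\widehat X}^2/N-\lambda\sum M_i\ln M_i$, and
note that $rm^3=o(1)$. A codebook with one value per cluster has $\Psi=O(mr)=o(1)$. We show
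that every other codebook has $\Psi=\Omega(1)$.

If a total mass $M$ is rounded into a cluster, its values contribute at least
$-\lambda M\ln M$ to the entropy term.

Suppose first that some cluster contains no value of $Q$. A maximal run of $e$ such
clusters contributes to the error term at least
\[
(1-O(r))\sum_{j=1}^ej(e+1-j)\ge(1-O(r))\,e^2 .
\]
An occupied cluster between runs of lengths $e,e'\ge0$ has $M\le(1+O(r))(1+e+e')$. For
integers $u\ge0$ we have $(1+u)\ln(1+u)\le2u^2$, so
$M\ln M\le4(e^2+e'^2)+O(rm^2)$. Summing over the runs gives
$\Psi\ge(1-8\lambda)\sum e^2-o(1)\ge1/5-o(1)$.

Suppose instead that every cluster is occupied, and that one contains at least two values.
Then $M=1+O(r)$ for every cluster. In that cluster, the smallest value receives almost all
the mass of the left outer vertex, and the largest receives almost all the mass of the
right one. So the smallest value has $M_i\in[1/5,4/5]$, and all values in the cluster have
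$M_i<1$. This cluster contributes $\Omega(1)$ to $\Psi$, while the others together
contribute at least $-O(mr)$. \qed

\end{document}
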